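# Consistent Estimation of Finite Linear Regression Mixtures: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An identifiable mixture of linear regressions need not admit a consistent estimator. This paper determines when it does, for bounded fixed covariates ("carriers") $x_i$ and an unknown number of components. In the mixture model, a consistent estimator exists if and only if $\sum_i\operatorname{dist}(x_i,A)^r=\infty$ for every finite union $A$ of hyperplanes and every $r\in\mathbb N$.

In the fixed partition model the observations are assigned to the components arbitrarily. Suppose that the design is spread and that each component has at least a constant multiple of $a_n$ of the first $n$ carriers away from hyperplanes. Then a consistent estimator exists if and only if $\sum_n(a_n/n)^2=\infty$. A component with $m$ such carriers out of $n$ can be estimated at the rate $\sqrt n/m$, which is minimax optimal.

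All three answers are the same for Normal errors, where all regression and scale parameters are estimated, and for completely unknown error distributions, where the slopes are estimated.

*Keywords:* Consistency, Clusterwise Regression, Fixed Partition Model, Incidental Parameters, Minimax Rate

## 1 Introduction

We study the following property.

**Definition 1.1 (Estimability)** *Let $(P_\vartheta)$ be a family of distributions of a sequence $(y_1,y_2,\dots)$, and let $g(\vartheta)$ take values in a metric space. Then $g$ is estimable if there are estimators $g_n(y_1,\dots,y_n)$ which converge to $g(\vartheta)$ in $P_\vartheta$-probability for every $\vartheta$.*

**Remark 1.2 (A single regression)** *For one Normal linear regression, least squares is consistent exactly when the smallest eigenvalue of the information matrix tends to infinity (Drygas (1976), Lai, Robbins and Wei (1978)). For bounded carriers this says that $\sum_i\operatorname{dist}(x_i,A)^2=\infty$ for every hyperplane $A$. Identifiability only requires that no hyperplane contains all carriers.*

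Hennig (1996, 2000) extended the identifiability half of this remark to several components. The components are identifiable if the carriers of none of them can be covered by finitely many hyperplanes. He proved this for the mixture model, in which the memberships are drawn with constant probabilities, and for the fixed partition model, in which they are unknown parameters. His motivation was the existence of consistent estimators, which his results leave open. The question is delicate for fixed partitions: every observation brings a new parameter, and maximizing the likelihood over the memberships is in general inconsistent (Bryant and Williamson (1978)).

Most later estimation theory assumes i.i.d. data and a model for the memberships. Do, Do and Nguyen (2022) obtain rates for parametric regression mixtures. Huang and Yao (2012) allow smoothly varying proportions with Normal errors. Hunter and Young (2012), Ma, Wang, Xu and Yao (2018) and Aragam and Yang (2021) treat unknown error densities with constant proportions. Kitamura and Laage (2018) prove nonparametric identifiability results under regularity conditions, including one with unrestricted covariate-dependent proportions. Langevin (2024) obtains consistency under unrestricted memberships when the number of covariates tends to infinity. I know of no necessary and sufficient condition for estimability in either of Hennig's fixed carrier models, and of no optimal rate for arbitrary partitions.

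Section 2 defines the models. Section 3 shows that Hennig's conditions do not imply estimability. Section 4 contains the main tool, an inequality which separates one component from the linear span of the other true and candidate components. It degenerates only near a bounded number of hyperplanes, and only polynomially, even if the error distributions are unknown. Section 5 uses it to show that the examples of section 3 are sharp. The main results are Theorem 5.2 (rate), Theorem 5.4 (fixed partition model) and Theorem 5.5 (mixture model).

Some ideas are borrowed. Removing incidental parameters by an orthogonal projection is the functional differencing of Bonhomme (2012). Example 3.1 uses the cube construction of discrete tomography (see Matoušek, Přívětivý and Škovroň (2008)). Examples 3.2 and 3.3 randomize the memberships as in sparse mixture detection (see Donoho and Jin (2004)). Lemma 4.2 builds on arguments of Teicher (1963) and Chen (1995).

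**Notation:** The carriers $x_i\in\mathbb R^p$, $p\ge1$, are fixed and bounded, and we scale them so that $|x_i|\le1$. Here $|\cdot|$ is the Euclidean norm. $\varphi_F$ is the characteristic function of $F$, and $\mathbb T$ is the complex unit circle. The letters $c,C$ denote positive constants which may change from line to line.

$\mathcal A_H$ is the set of unions of at most $H$ affine hyperplanes of $\mathbb R^p$, and
$$d(x,A):=\min\{1,\operatorname{dist}(x,A)\}.$$
We measure the distance of $A,A'\in\mathcal A_H$ by $\sup_{|x|\le1}|d(x,A)-d(x,A')|$. Only hyperplanes $\{u'x=t\}$ with $|u|=1$, $|t|\le2$ matter. Hence $\mathcal A_H$ is compact and has $\delta$-nets with at most $(C/\delta)^{(p+1)H}$ elements.

## 2 Models and Parameter Spaces

A *component* is a pair $\theta=(\beta,F)$ of a slope $\beta\in\mathbb R^p$ and an error distribution $F$, which includes the intercept. Two cases are treated in parallel.

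- **(N) Normal errors.** $F=\mathcal N_{\alpha,\sigma^2}$ with $\sigma^2\ge0$, and $\rho(\theta,\tilde\theta)$ is the Euclidean distance of the vectors $(\beta,\alpha,\sigma^2)$.
- **(U) Unknown errors.** $F$ is any distribution on $\mathbb R$, and $\rho(\theta,\tilde\theta):=|\beta-\tilde\beta|$.

Let $\Theta=\{\theta_1,\dots,\theta_s\}$ be a finite set of components with $\rho(\theta_j,\theta_k)>0$ for $j\ne k$. The number $s\ge 1$ is unknown. We write $\rho(\theta,\Theta):=\min_j\rho(\theta,\theta_j)$.

**Model 2.1 (General assignment)** *The $y_i$ are independent, and*
$$y_i\sim\sum_{j=1}^sw_{ij}F_j(\,\cdot-\beta_j'x_i)$$
*with unknown $w_{ij}\ge0$, $\sum_jw_{ij}=1$.*

**Model 2.2 (Mixture model)** *Model 2.1 with $w_{ij}=\pi_j>0$.*

**Model 2.3 (Fixed partition)** *Model 2.1 with $w_{ij}=1\{\gamma(i)=j\}$ for an unknown $\gamma:\mathbb N\to\{1,\dots,s\}$.*

In case (N), models 2.2 and 2.3 are models 2.4 and 2.6 of Hennig (1996). Components may then be parallel or differ only in their variance. In case (U) the slopes are distinct. This is no restriction in model 2.2, where components with a common slope can be merged.

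**Definition 2.4 (Estimability of the components)** *Estimators $\hat\Theta_n$ are consistent if $P(|\hat\Theta_n|=s)\to1$ and $\max_j\rho(\theta_j,\hat\Theta_n)\to0$ in probability. The components are estimable on a set of parameters if one sequence of estimators is consistent at all of them.*

Carriers near a few hyperplanes may give no information on a component, so we do not count them.

**Definition 2.5 (Effective size)** *For $H\in\mathbb N$ and $\delta>0$ let*
$$m_{j,n}(H,\delta):=\min_{A\in\mathcal A_H}\sum_{i\le n}w_{ij}\,1\{d(x_i,A)\ge\delta\},$$
*and define $m_{0,n}(H,\delta)$ in the same way with $w_{i0}:=1$. The design is spread if for every $H$ there is $\delta>0$ with $\liminf_n m_{0,n}(H,\delta)/n>0$.*

*Let $a=(a_n)$ be nondecreasing with $1\le a_n\le n$ and $a_n\to\infty$. Then $\mathcal P(a)$ is the set of parameters $(\Theta,\gamma)$ of model 2.3 such that for all $j$ and $H$ there is $\delta>0$ with*
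$$\liminf_n m_{j,n}(H,\delta)/a_n>0 .$$

Every parameter in $\mathcal P(a)$ satisfies the hyperplane condition of Hennig (1996, Corollary 4.7).

**Remark 2.6 (Random carriers)** *If a distribution $G$ on the unit ball is not concentrated on finitely many hyperplanes, then $\min_{A\in\mathcal A_H}\int d(x,A)\,dG(x)>0$ by compactness. By the uniform law of large numbers, an i.i.d. design from $G$ is almost surely spread.*

**Definition 2.7 (Levels)** *For $B\in\mathbb N$ let $K_B$ be the set of components with $|\beta|\le B$ and, in case (N), $|\alpha|\le B$, $\sigma^2\le B$. Let $\Omega_B$ consist of the nonempty subsets of $K_B$ with at most $B$ elements and pairwise distances $\rho\ge1/B$. The level of $\Theta$ is the smallest $B$ with $\Theta\in\Omega_B$.*

*In case (U), $\Theta$ is $B$-regular if $|\varphi_{F_j}|\ge1/2$ on $[0,1/B]$ for all $j$. In case (N), every $\Theta$ is called $B$-regular.*

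Every $\Theta$ lies in $\Omega_B$ and is $B$-regular for all large $B$. No moments, densities or symmetry are assumed in case (U).

## 3 Examples for Non-estimability

All examples have Normal errors of variance 1 and pairwise distinct slopes, so they apply to both (N) and (U).

We use the theorem of Kakutani (1948): products of pairwise equivalent probability measures are equivalent if the squared Hellinger distances of the factors are summable. A squared Hellinger distance is bounded by the $L^1$-distance and by the $\chi^2$-divergence. Equivalent measures have the same limits in probability. We also use the dual form of Hardy's inequality,
$$\sum_i\Big(\sum_{k\ge i}u_k/k\Big)^2\le4\sum_ku_k^2\qquad(u_k\ge0).\tag{1}$$

**Example 3.1 (Carriers approach hyperplanes)** *If $\sum_id(x_i,A)^r<\infty$ for some $A\in\mathcal A_H$ and $r\in\mathbb N$, the components in model 2.2 are not estimable.*

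**Proof:** List each hyperplane of $A$ exactly $r$ times, as $\{u_k'x=t_k\}$ with $|u_k|=1$, $k=1,\dots,R$. Put $f_k(x):=2^k(u_k'x-t_k)$. The regression functions $\sum_{k\in T}f_k$, $T\subseteq\{1,\dots,R\}$, have pairwise distinct slopes. Consider the uniform mixture of those with $|T|$ even and the uniform mixture of those with $|T|$ odd.

Let $g_0$ be the standard Normal density and $S_t$ the translation by $t$. At $x$ the two mixture densities differ by
$$2^{1-R}\prod_{k=1}^R(1-S_{f_k(x)})\,g_0 .$$
Each factor has norm at most 2 on $L^1$. For the $r$ factors of the hyperplane nearest to $x$ we use $\|(1-S_t)g\|_1\le|t|\,\|g'\|_1$ instead. So the $L^1$-distance is at most $Cd(x,A)^r$. The two distributions of $(y_i)$ are therefore equivalent, although they have no slope in common. ∎

**Example 3.2 (A thin component)** *If the design is spread and $\sum_n(a_n/n)^2<\infty$, the components are not estimable on $\mathcal P(a)$.*

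**Proof:** Put $\epsilon_i:=\min\{\frac12,\sum_{k\ge i}a_k/k^2\}$. This sequence is nonincreasing, $n\epsilon_n\ge a_n/2$, and $\sum\epsilon_i^2<\infty$ by (1). With $e_1$ the first unit vector, let
$$\Theta^t:=\{(0,\mathcal N_{0,1}),\ ((1+t)e_1,\mathcal N_{0,1})\},\qquad 0\le t\le1 .$$
Draw the $\gamma(i)\in\{1,2\}$ independently with $P(\gamma(i)=2)=\epsilon_i$.

We first show that $(\Theta^t,\gamma)\in\mathcal P(a)$ almost surely. Given $H$, choose $\delta,\kappa>0$ with $m_{0,n}(H,2\delta)\ge\kappa n$ for large $n$. Let $A'$ belong to a finite $\delta$-net of $\mathcal A_H$, and let $j\in\{1,2\}$. The count
$$\#\{i\le n:\ d(x_i,A')\ge2\delta,\ \gamma(i)=j\}\tag{2}$$
has mean at least $\kappa a_n/2\to\infty$, so its ratio to its mean tends to 1 almost surely. The minimum of (2) over the net is a lower bound for $m_{j,n}(H,\delta)$, which proves the claim.

By dominated convergence, an estimator which is consistent on $\mathcal P(a)$ converges to $\Theta^t$ in probability under the averaged distribution
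$$Q_t:=\bigotimes_i\big[(1-\epsilon_i)\mathcal N_{0,1}+\epsilon_i\,\mathcal N_{(1+t)e_1'x_i,\,1}\big].$$
The $i$-th factor has $\chi^2$-divergence at most $e^4\epsilon_i^2$ from $\mathcal N_{0,1}$. So $Q_0$ and $Q_1$ are equivalent, which is a contradiction. ∎

**Example 3.3 (Lower bound for the rate)** *Given $p,H,\delta,\kappa$ there are $m_*,c>0$ with the following property. Let $m_{0,n}(H,2\delta)\ge\kappa n$ and $m_*\le m\le\kappa n/4$. For every estimator $\hat\Theta$ there is a parameter of model 2.3, with $\Theta\in\Omega_2$ 2-regular and $m_{j,n}(H,\delta)\ge m$ for $j=1,2$, under which*
$$P\Big(|\hat\Theta|>2\ \text{ or }\ \max_j\rho(\theta_j,\hat\Theta)\ge c\min\{1,\sqrt n/m\}\Big)\ge\tfrac13 .$$

**Proof:** Repeat the previous construction for $i\le n$ with $\epsilon_i=\epsilon:=2m/(\kappa n)\le\frac12$. The counts (2) have mean at least $2m$. By Chebyshev's inequality they are all at least $m$ with probability $\ge0.9$ if $m_*$ is large.

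Corresponding factors of $Q_0$ and $Q_t$ have densities $\ge g_0/2$ and $\chi^2$-divergence at most $C\epsilon^2t^2$. For $t:=\min\{1,c/(\epsilon\sqrt n)\}$ with small $c$, the total variation distance of $Q_0$ and $Q_t$ is thus at most $0.1$.

No set of two components comes closer than $t/2$ to all three components of $\Theta^0\cup\Theta^t$. So the estimator fails with probability at least $0.45$ under $Q_0$ or $Q_t$. It then fails with probability at least $0.35$ for some $\gamma$ with the required effective sizes. ∎

## 4 Quantitative Identifiability Results

For a complex sequence $f$ let $\|f\|:=\max_{0\le l\le L}|f(l)|$. We say that $f$ has *spectrum in* a finite set $Z\subset\mathbb T$ if $f(l)=\sum_{z\in Z}b_zz^l$ for all $l\in\mathbb Z$.

**Lemma 4.1 (Exponential sums)** *Let $L\ge2M$. With constants depending only on $L$ and $M$:*

*(a) If $f$ has spectrum in a set of at most $M$ points, any $M$ consecutive integers in $[0,L]$ include an $l$ with $|f(l)|\ge c\|f\|$.*

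*(b) If $f,g$ have spectra in $Z,Z'$, where $|Z|+|Z'|\le M$ and $\operatorname{dist}(Z,Z')\ge\delta$, $0<\delta\le1$, then $\|f\|\le C\delta^{-M^2}\|f+g\|$.*

**Proof:** Let $S$ be the shift $Sf(l)=f(l+1)$, and let $P,Q$ be the monic polynomials with root sets $Z,Z'$. The recursion $P(S)f=0$ has bounded coefficients, and the first and last have modulus 1. Running it in both directions gives (a).

In (b) we may assume $Z,Z'$ nonempty. The Sylvester matrix of $P,Q$ has bounded entries and a determinant of modulus $\prod|z-z'|\ge\delta^{M^2}$. Hence $UP+VQ=1$ for polynomials $U,V$ with coefficients at most $C\delta^{-M^2}$ and $\deg VQ<M$. Then $f=(VQ)(S)(f+g)$. This bounds $f(0),\dots,f(M-1)$, and (a) bounds $\|f\|$. ∎

For $\zeta=(z,q)\in\mathbb T\times[\frac12,1]$ let $u(\zeta)$ be the sequence $z^lq^{l^2}$. If $f=b_1u(\zeta_1)+b_2u(\zeta_2)$, then $f(0)=b_1+b_2$ and $f(1)-f(0)z_2q_2=b_1(z_1q_1-z_2q_2)$. Therefore
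$$|b_1+b_2|+|b_1|\,|\zeta_1-\zeta_2|\le C\,\|b_1u(\zeta_1)+b_2u(\zeta_2)\|.\tag{3}$$

**Lemma 4.2 (Normal sequences)** *For every $N_0$ there is $L_0(N_0)\ge1$ such that for $L\ge L_0(N_0)$ there are $C,r$ with the following property. Let $2\le N\le N_0$ and $0<\delta\le1$. Suppose that any three of $\zeta_1,\dots,\zeta_N$ include two at distance $\ge\delta$, and that $|\zeta_k-\zeta_{k'}|\ge\delta$ for $k\le2<k'$. Then for all $b\in\mathbb C^N$,*
$$\|b_1u(\zeta_1)+b_2u(\zeta_2)\|\le C\delta^{-r}\Big\|\sum_kb_ku(\zeta_k)\Big\|.$$

**Proof:** Consider the sums
$$\sum_{k\le N_0}P_k(l)\,z_k^lq_k^{l^2},\qquad\deg P_k\le2.\tag{4}$$
Suppose that (4) vanishes for all $l\ge0$ and that the $(z_k,q_k)\in\mathbb T\times[\frac12,1]$ are distinct. Then all $P_k$ are zero. Otherwise divide by $l^eq^{l^2}$, where $q$ is the largest $q_k$ with $P_k\ne0$, and $e$ is the largest degree occurring with this $q$. We obtain a nontrivial sum $\sum b_zz^l$ tending to zero. This is impossible, because $b_z$ is the Cesàro limit of $z^{-l}$ times the sum.

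For each $l$, (4) is a polynomial in the $z_k$, the $q_k$ and the coefficients of the $P_k$. By Hilbert's basis theorem, those with $l\le L_0$, for some $L_0$, generate the same ideal as all of them. So vanishing for $l\le L_0$ already forces all $P_k$ to be zero.

Let $C(\delta)$ be the best constant which can replace $C\delta^{-r}$ in the assertion. Suppose that $C(\delta)=\infty$. Take a sequence of configurations along which the ratio of the two norms tends to infinity and all $\zeta_k$ converge, and group the indices by these limits. Each group has at most two members, and none contains both an index $\le2$ and an index $\ge3$. Normalize $b$ so that the largest norm of a group sum $\sum b_ku(\zeta_k)$ is 1. The total sum then tends to zero.

A group sum with two terms equals
$$(b_k+b_{k'})u(\zeta_{k'})+b_k\big(u(\zeta_k)-u(\zeta_{k'})\big).$$
By (3), $b_k+b_{k'}$ and $b_k|\zeta_k-\zeta_{k'}|$ are bounded. The derivatives of $u$ with respect to $\arg z$ and $q$ are $\mathrm il\,u$ and $l^2u/q$. Hence along a subsequence every group sum converges to a term of the form in (4). These limits are not all zero, and they add up to zero on $\{0,\dots,L\}$. This is a contradiction.

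So $C(\delta)$ is finite. It is nonincreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function grows at most like a power of $1/\delta$ as $\delta\to0$ (Bochnak, Coste and Roy (1998), section 2.6). ∎

For a level $B$ put
$$N_0:=2B+1,\quad M:=N_0(1+2N_0^2)\,N_0!,\quad L:=\max\{2M,L_0(N_0)\},\quad\tau:=\frac1{2BL},$$
and for $\theta=(\beta,F)$ define
$$v_\theta(x):=\big(\varphi_F(\tau l)\,e^{\mathrm i\tau l\beta'x}\big)_{l=0,\dots,L}\in\mathbb C^{L+1}.$$

**Theorem 4.3 (Separation away from hyperplanes)** *In cases (N) and (U) there are $H,r\in\mathbb N$ and $c>0$, depending only on $B$, with the following property. Let $\Theta,\hat\Theta\in\Omega_B$, let $\Theta$ be $B$-regular, and let $\theta\in\Theta$. Then there is $A\in\mathcal A_H$ such that for all $|x|\le1$,*
$$\operatorname{dist}\Big(v_\theta(x),\ \operatorname{span}\{v_\eta(x):\eta\in(\Theta\setminus\{\theta\})\cup\hat\Theta\}\Big)\ge c\,\rho(\theta,\hat\Theta)\,d(x,A)^r.\tag{5}$$
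*In case (N), if $\hat\theta\in\hat\Theta$ and $\rho(\theta,\hat\theta)<1/(2B)$, then also, for all real $\pi_\eta,\hat\pi_\eta$,*
$$\Big|\sum_{\eta\in\Theta}\pi_\eta v_\eta(x)-\sum_{\eta\in\hat\Theta}\hat\pi_\eta v_\eta(x)\Big|\ge c\,|\pi_\theta-\hat\pi_{\hat\theta}|\,d(x,A)^r.\tag{6}$$

**Proof:** Put $\eta_1:=\theta$. If $\rho(\theta,\hat\Theta)<1/(2B)$, let $\eta_2$ be the nearest element of $\hat\Theta$. Otherwise obtain $\eta_2\in K_B$ by moving the slope of $\theta$ by $1/(4B)$, and add it to $\hat\Theta$. This can only decrease the left side of (5). List the remaining elements of $\Theta$ and of $\hat\Theta$ as $\eta_3,\dots,\eta_N$, where $N\le N_0$.

The list is the union of two $1/(4B)$-separated families. Since $K_B$ has diameter at most $3B$, we have, for the original $\hat\Theta$,
$$\rho(\eta_1,\eta_2)\ge c\,\rho(\theta,\hat\Theta),\qquad\rho(\eta_k,\eta_{k'})\ge\frac1{4B}\quad(k\le2<k').\tag{7}$$
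Let $\Delta(x)$ be the distance of $v_{\eta_1}(x)$ from the span of the $v_{\eta_k}(x)$, $k\ge2$. For (5) it suffices to show
$$\Delta(x)\ge c\,\rho(\eta_1,\eta_2)\,d(x,A)^r.\tag{8}$$

*Case (N).* Here $v_{\eta_k}(x)=u(\zeta_k(x))$ with $\zeta_k(x):=(e^{\mathrm i\tau(\alpha_k+\beta_k'x)},e^{-\tau^2\sigma_k^2/2})$, and all angles lie in $[-1,1]$. Let $A$ be the union of the hyperplanes on which two of the regression functions with different slopes agree.

An affine function with zero set $A'$ satisfies $|\alpha+\beta'x|\ge c\,|(\alpha,\beta)|\,d(x,A')$ on the unit ball, as one sees by distinguishing whether $|\alpha|\ge2|\beta|$. Consequently
$$|\zeta_k(x)-\zeta_{k'}(x)|\ge c\,\rho(\eta_k,\eta_{k'})\,d(x,A)\quad\text{for all }k,k'.$$
If $d(x,A)>0$, Lemma 4.2 applies with $\delta=c\,d(x,A)$. Together with (3) it gives (8) and (6).

*Case (U).* We may assume $\beta_1\ne\beta_2$. It suffices to find, for each finite subset $X$ of the unit ball and each $\epsilon>0$, some $A\in\mathcal A_H$ such that (8) holds on $X$ with $\Delta+\epsilon$ in place of $\Delta$. Indeed, these conditions then define closed subsets of the compact space $\mathcal A_H$ with the finite intersection property.

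*Step 1: a maximal minor.* Write $z_k(x):=e^{\mathrm i\tau\beta_k'x}$ and $\varphi_k(l):=\varphi_{F_k}(\tau l)$. For $x\in X$ choose coefficients with $b_1(x)=1/(\Delta(x)+\epsilon)$ and
$$\Big|\sum_kb_k(x)z_k(x)^l\varphi_k(l)\Big|\le1\qquad(0\le l\le L).\tag{9}$$
Consider the matrices $G(l):=(b_k(x)z_k(x)^l)_{x\in X,\,k\le N}$, $l\in\mathbb Z$, with rows $G_x(l)$. As a sequence in $l$, every minor has spectrum in a set of at most $N!$ points.

Let $\nu\ge1$ be the largest order of a minor which is not identically zero. Among the minors of order $\nu$ choose one, $D$, with maximal $\|D\|$. This norm is positive, because a sequence with at most $N!$ spectral points which vanishes on $\{0,\dots,L\}$ vanishes identically.

Let $K$ be the column set of $D$, and let $R(l)$ be the $\nu\times N$ matrix formed by its rows of $G(l)$. A subscript $K$ denotes restriction to the columns in $K$, so that $D=\det R_K$. Let $W$ be the adjugate of $R_K$. For every $x\in X$,
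$$D\,G_x=G_{x,K}\,W R,\qquad\|(G_{x,K}W)_h\|\le\|D\|\quad(h=1,\dots,\nu).\tag{10}$$
In the columns $k\in K$ the identity follows from $WR_K=D\cdot\mathrm{Id}$. In a column $k\notin K$, the difference of its two sides is the determinant of $R_K$ bordered by row $x$ and column $k$. This has a repeated row or is, up to sign, a minor of order $\nu+1$, so it vanishes. By Cramer's rule, $(G_{x,K}W)_h$ is the determinant of $R_K$ with row $h$ replaced by $G_{x,K}$. The inequality thus follows from the choice of $D$.

*Step 2: splitting off the first two components.* The spectra of $D$ and of the entries of $W$ and $WR$ lie in a set $\Lambda\subset\mathbb T$ with $|\Lambda|\le(1+2N^2)N!$. This set does not depend on $x$. Put
$$\delta(x):=\min\big\{1,\ |z_k(x)\xi-z_{k'}(x)\xi'|:\ k\le2<k',\ \xi,\xi'\in\Lambda\big\}.$$
Write $\xi'/\xi=e^{\mathrm it}$ with $|t|\le\pi$. Since $|\tau(\beta_k-\beta_{k'})'x|\le1$, the corresponding term in the minimum is at least $c\,|\tau(\beta_k-\beta_{k'})'x-t|$. By (7), there is a union $A_0$ of at most $2N|\Lambda|^2$ hyperplanes with
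$$\delta(x)\ge c\,d(x,A_0).\tag{11}$$

Fix $x\in X$ with $\delta(x)>0$. Write $G_x=G_x^*+G_x^{**}$, where $G_x^*$ keeps the entries $k\le2$ and is zero elsewhere. This splits the entries of $DG_x-G_{x,K}WR$ and of $G_{x,K}W$ into two parts, with spectra in $\bigcup_{k\le2}z_k(x)\Lambda$ and $\bigcup_{k\ge3}z_k(x)\Lambda$ respectively. These sets have distance at least $\delta(x)$ and together at most $M$ points. Lemma 4.1(b) and (10) give, on $0\le l\le L$,
$$D\,G_x^*=(G^*_{x,K}W)\,R,\qquad\|(G^*_{x,K}W)_h\|\le C\delta(x)^{-M^2}\|D\|.$$
Multiply the identity from the right by the vector $\varphi(l):=(\varphi_k(l))_k$. The entries of $R(l)\varphi(l)$ have modulus at most 1 by (9). Hence
$$|D(l)|\,\big|b_1(x)z_1(x)^l\varphi_1(l)+b_2(x)z_2(x)^l\varphi_2(l)\big|\le C\delta(x)^{-M^2}\|D\|.\tag{12}$$

*Step 3: comparing two frequencies.* By Lemma 4.1(a) there are $0\le l_1<M\le l_2<2M$ with $|D(l_1)|,|D(l_2)|\ge c\|D\|$. They do not depend on $x$. By regularity, $|\varphi_1(l)|\ge\frac12$ for $0\le l\le L$. Put $t(x):=\tau(\beta_2-\beta_1)'x$. For $l\in\{l_1,l_2\}$, (12) becomes
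$$\Big|1+\frac{b_2(x)}{b_1(x)}\,\frac{\varphi_2(l)}{\varphi_1(l)}\,e^{\mathrm ilt(x)}\Big|\le\kappa(x):=C\delta(x)^{-M^2}(\Delta(x)+\epsilon).$$
Set $\kappa(x):=\infty$ if $\delta(x)=0$. If $\kappa(x)\le\frac12$, the second summand has modulus in $[\frac12,\frac32]$ for both values of $l$. Taking the quotient of these two summands removes $b_2(x)/b_1(x)$ and gives
$$\big|\chi\,e^{\mathrm i(l_2-l_1)t(x)}-1\big|\le4\kappa(x),$$
where $\chi$ does not depend on $x$ and $|\chi|\ge\frac13$.

Let $x^*$ minimize $\kappa$ on $X$, and compare the last inequality at $x$ and $x^*$. Since $(l_2-l_1)|t(x)-t(x^*)|\le8MB\tau\le2$, we obtain
$$|t(x)-t(x^*)|\le C\kappa(x).$$
If $\kappa(x)>\frac12$, this bound is trivial. Its left side equals $\tau|\beta_2-\beta_1|$ times the distance of $x$ from the hyperplane through $x^*$ orthogonal to $\beta_2-\beta_1$. Let $A$ be the union of this hyperplane and $A_0$. By (11),
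$$\Delta(x)+\epsilon\ge c\,|\beta_2-\beta_1|\,d(x,A)^{M^2+1}\qquad(x\in X).$$
The constants and the bound on the number of hyperplanes depend only on $B$. ∎

## 5 Estimability Results

Fix a level $B$, with $L,\tau,H,r$ as in section 4. Put $Y_i:=(e^{\mathrm i\tau ly_i})_{l=0,\dots,L}$. In model 2.1,
$$\mu_i:=EY_i=\sum_jw_{ij}\,v_{\theta_j}(x_i).$$
So $\mu_i$ lies in the span of the $v_{\theta_j}(x_i)$, whatever the assignment is. We test a candidate by looking in directions orthogonal to its span.

For $\theta\in K_B$ and $\Gamma\subset K_B$ with $|\Gamma|\le2B$, project $v_\theta(x)$ onto the orthogonal complement of $\{v_\eta(x):\eta\in\Gamma\}$. Let $h_{\theta,\Gamma}(x)$ be the result, normalized to length 1. Zero vectors are left unchanged by normalization. Let $\mathcal F_B$ consist of all $h_{\theta,\Gamma}$ and of the normalizations of all functions $x\mapsto\sum_{\eta\in\Gamma}b_\eta v_\eta(x)$ with real $b_\eta$.

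A *weight vector* is an $\omega\in[0,\infty)^n$ with $\sum\omega_i^2=1$. For $\hat\Theta\in\Omega_B$ define
$$T_\omega(\hat\Theta):=\sup_{\theta,\ \Gamma\supseteq\hat\Theta}\ \sum_{i\le n}\omega_i\operatorname{Re}\langle Y_i,h_{\theta,\Gamma}(x_i)\rangle,\qquad Z_\omega:=\sup_{h\in\mathcal F_B}\Big|\sum_{i\le n}\omega_i\operatorname{Re}\langle Y_i-\mu_i,h(x_i)\rangle\Big|.$$

**Lemma 5.1 (Basic inequalities)** *There is $C_B$, depending only on $B$ and $p$, such that for every weight vector and every $\lambda\ge1$,*
$$P(Z_\omega>C_B\lambda)\le e^{-\lambda^2}.\tag{13}$$
*If $\Theta\in\Omega_B$, then $T_\omega(\Theta)\le Z_\omega$. If $\Theta$ is also $B$-regular, then for every $\hat\Theta\in\Omega_B$ and every $j$ there is $A\in\mathcal A_H$ such that for all $\omega$,*
$$c\,\rho(\theta_j,\hat\Theta)\sum_{i\le n}\omega_iw_{ij}\,d(x_i,A)^r\le T_\omega(\hat\Theta)+Z_\omega.\tag{14}$$

**Proof:** Consider the functions $(x,Y)\mapsto\operatorname{Re}\langle Y,h(x)\rangle$, $h\in\mathcal F_B$, on $|x|\le1$, $|Y|\le\sqrt{L+1}$. They depend on finitely many parameters: the slopes, the values $\varphi_F(\tau l)$ and the $b_\eta$. They are built from semialgebraic operations and from sine and cosine on a bounded interval. So they belong to one family definable in the real field with restricted analytic functions.

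This structure is o-minimal (van den Dries (1986)), and definable families of sets in an o-minimal structure have finite Vapnik–Chervonenkis dimension (Laskowski (1992)). Our functions therefore form a bounded VC-subgraph class. Its $\epsilon$-covering numbers in $L^2(Q)$ are at most $(C/\epsilon)^C$ for every probability measure $Q$ (van der Vaart and Wellner (1996), Theorem 2.6.7).

Symmetrization and Dudley's entropy bound, with $Q$ giving mass $\omega_i^2$ to $(x_i,Y_i)$, show that $EZ_\omega\le C$. Changing $y_i$ changes $Z_\omega$ by at most $2\sqrt{L+1}\,\omega_i$. The bounded differences inequality gives $P(Z_\omega>EZ_\omega+t)\le\exp(-t^2/(2L+2))$, and (13) follows.

If $\Gamma\supseteq\Theta$, then $h_{\theta,\Gamma}(x_i)\perp\mu_i$ for all $i$. Hence $T_\omega(\Theta)\le Z_\omega$. For $\Gamma=(\Theta\setminus\{\theta_j\})\cup\hat\Theta$, the number $\langle\mu_i,h_{\theta_j,\Gamma}(x_i)\rangle$ is $w_{ij}$ times the distance in (5). This gives (14). ∎

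To make all choices below measurable, round $Y_i$ to a finite grid with error at most $2^{-i}$. This changes $Z_\omega$ by at most 1, which we absorb in $C_B$. The estimators are then functions of variables with finitely many values. If no candidate qualifies, an estimator takes an arbitrary fixed value.

**Theorem 5.2 (Rate for each component)** *Let $B\in\mathbb N$, $\lambda\ge1$ and $\omega_i:=n^{-1/2}$. Let $\hat\Theta$ have the fewest components among all elements of $\Omega_B$ with $T_\omega\le C_B\lambda$. Consider model 2.1, in case (N) or (U), with any $B$-regular $\Theta\in\Omega_B$ and any $(w_{ij})$. With probability at least $1-e^{-\lambda^2}$ we have $|\hat\Theta|\le s$ and*
$$\rho(\theta_j,\hat\Theta)\le C\lambda\,\delta^{-r}\,\frac{\sqrt n}{m_{j,n}(H,\delta)}\qquad\text{for all }j\text{ and all }\delta>0 .$$
*Here $C,H,r$ depend only on $B$ and $p$. If for every $j$ one of these bounds is below $1/(2B)$, then $|\hat\Theta|=s$ on the same event.*

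**Proof:** On the event $Z_\omega\le C_B\lambda$ the true $\Theta$ qualifies, so $|\hat\Theta|\le s$. The right side of (14) is at most $2C_B\lambda$, and the sum on its left side is at least $\delta^rm_{j,n}(H,\delta)/\sqrt n$. Finally, no component is closer than $1/(2B)$ to two different $\theta_j$. ∎

The bound for $\theta_j$ needs no assumption on the sizes or carriers of the other components. By Example 3.3, $\min\{1,\sqrt n/m\}$ is the minimax rate on spread designs when all effective sizes are at least $m$. With Normal errors and known memberships the rate would be $m^{-1/2}$. Not knowing the partition therefore costs a factor $\sqrt{n/m}$ for $m\ge\sqrt n$. Not knowing the error distributions costs only a further constant for the slopes.

We now remove the need to know $B$.

**Lemma 5.3 (A criterion for consistency)** *For $B\le n$ let $\mathcal W_{n,B}$ be a countable family of pairs $(\omega,\lambda)$, where $\omega$ is a weight vector of length $n$ and $\lambda\ge1$. Suppose that*
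$$\sum_{B\le n}\ \sum_{(\omega,\lambda)\in\mathcal W_{n,B}}e^{-\lambda^2}\to0.\tag{15}$$
*Then there is an estimator which is consistent at every parameter of model 2.1 such that, for all $j$ and $B$, with $H=H(B)$ and $r=r(B)$,*
$$\inf_{A\in\mathcal A_H}\ \sup_{(\omega,\lambda)\in\mathcal W_{n,B}}\ \frac1\lambda\sum_{i\le n}\omega_iw_{ij}\,d(x_i,A)^r\to\infty.\tag{16}$$

**Proof:** Call $\hat\Theta\in\Omega_n$ *admissible* if, at every level $B\le n$ with $\hat\Theta\in\Omega_B$, it satisfies $T_\omega(\hat\Theta)\le C_B\lambda$ for all $(\omega,\lambda)\in\mathcal W_{n,B}$. Among the admissible candidates of lowest level, let $\hat\Theta_n$ be one with the fewest components.

By (13) and (15), with probability tending to 1 all the inequalities $Z_\omega\le C_B\lambda$ hold. We work on this event. Let $B_0$ be the level of the true $\Theta$. For $n\ge B_0$ it is admissible, so $\hat\Theta_n\in\Omega_{B_0}$. Choose $B\ge B_0$ such that $\Theta$ is $B$-regular. Then (14) and (16) at level $B$ give $\max_j\rho(\theta_j,\hat\Theta_n)\le\epsilon_n$ for a deterministic sequence $\epsilon_n\to0$.

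For large $n$, the elements of $\hat\Theta_n$ nearest to the $\theta_j$ are distinct, so $|\hat\Theta_n|\ge s$. The conditions defining $\Omega_{B_0-1}$ pass to nonempty subsets and to $\rho$-limits, and $\Theta$ does not satisfy them. So for large $n$ the level of $\hat\Theta_n$ is exactly $B_0$. Minimality then gives $|\hat\Theta_n|\le s$. ∎

**Theorem 5.4 (Fixed partition model)** *Let the design be spread. In each of the cases (N) and (U), the components are estimable on $\mathcal P(a)$ if and only if*
$$\sum_{n=1}^\infty\Big(\frac{a_n}n\Big)^2=\infty .$$
*The condition is also sufficient for designs which are not spread.*

**Proof:** Necessity is Example 3.2. For sufficiency put
$$V_n:=\sum_{k\le n}(a_k/k)^2,\qquad\tilde\omega_i:=\sum_{k=i}^na_k/k^2 .$$
By (1), $|\tilde\omega|\le2\sqrt{V_n}$. Let $\mathcal W_{n,B}$ consist of the single pair $\omega:=\tilde\omega/|\tilde\omega|$, $\lambda:=BV_n^{1/4}$. Then (15) holds because $V_n\to\infty$.

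Fix a parameter in $\mathcal P(a)$, a component $j$ and a level $B$. There are $\delta,c>0$ with $m_{j,k}(H,\delta)\ge ca_k$ for large $k$. For every $A\in\mathcal A_H$, changing the order of summation gives
$$\sum_{i\le n}\tilde\omega_iw_{ij}\,d(x_i,A)^r\ge\delta^r\sum_{k\le n}\frac{a_k}{k^2}\,m_{j,k}(H,\delta)\ge\delta^r(cV_n-C).$$
So the left side of (16) is eventually at least a constant times $V_n^{1/4}$, and Lemma 5.3 applies. ∎

For instance, components of effective size $\sqrt{n/\log n}$ are estimable, and those of effective size $\sqrt n/\log n$ are not. Hennig's identifiability condition holds in both situations.

**Theorem 5.5 (Mixture model)** *For bounded carriers in model 2.2, the following are equivalent.*

*(i) $\sum_id(x_i,A)^r=\infty$ for every finite union $A$ of hyperplanes and every $r\in\mathbb N$.*

*(ii) With Normal errors, the number of components and all $(\beta_j,\alpha_j,\sigma_j^2,\pi_j)$ are estimable.*

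*(iii) With unknown error distributions, the number of components and all slopes are estimable.*

**Proof:** By Example 3.1, each of (ii) and (iii) implies (i). Assume (i). For each $B$, with $H=H(B)$ and $r=r(B)$, we have
$$U_{n,B}:=\min_{A\in\mathcal A_H}\sum_{i\le n}d(x_i,A)^{2r+1}\to\infty,$$
since an increasing sequence of continuous functions which diverges pointwise on a compact space diverges uniformly. By a diagonal argument choose $1\le\kappa_n\to\infty$ with $\kappa_n/U_{n,B}\to0$ for every $B$. This choice depends only on the design.

For $k\ge1$ let $\mathcal M_k$ be a $2^{-k-1}$-net of $\mathcal A_H$ with $\log|\mathcal M_k|\le Ck$. For each $A'\in\mathcal M_k$ for which $I:=\{i\le n:d(x_i,A')\ge2^{-k}\}$ is nonempty, put into $\mathcal W_{n,B}$ the pair
$$\omega:=\frac{1_I}{\sqrt{|I|}},\qquad\lambda:=\sqrt{\kappa_n\,(B+k+\log|\mathcal M_k|)} .$$
The sum in (15) is at most $\sum_{B,k}e^{-\kappa_n(B+k)}$, which tends to zero.

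To verify (16), fix $j$, $B$ and $A\in\mathcal A_H$. Let $Q$ be the supremum in (16), and put $N_k:=\#\{i\le n:d(x_i,A)\ge2^{1-k}\}$. For the element of $\mathcal M_k$ nearest to $A$ we have $|I|\ge N_k$, and $d(x_i,A)\ge2^{-k-1}$ for $i\in I$. Hence
$$Q\ge c\,2^{-kr}\sqrt{\frac{N_k}{\kappa_nk}}\qquad\text{for all }k,$$
with $c$ depending only on $B$, $p$ and $\pi_j$. It follows that
$$U_{n,B}\le\sum_{k\ge1}2^{(2-k)(2r+1)}N_k\le CQ^2\kappa_n\sum_{k\ge1}k2^{-k}.$$
Thus $Q\to\infty$ uniformly in $A$. Lemma 5.3 now gives (iii), and (ii) except for the proportions.

For the proportions in case (N), let the candidates in Lemma 5.3 be pairs $(\hat\Theta,\hat\pi)$, where $\hat\pi$ is a probability vector on $\hat\Theta$. Put $\hat\mu_i:=\sum_\eta\hat\pi_\eta v_\eta(x_i)$, and replace $T_\omega(\hat\Theta)$ by
$$\sup_{h\in\mathcal F_B}\Big|\sum_{i\le n}\omega_i\operatorname{Re}\langle Y_i-\hat\mu_i,h(x_i)\rangle\Big|.$$
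This is at least $T_\omega(\hat\Theta)$, and it equals $Z_\omega$ at the true parameter. So the proof of Lemma 5.3 is unchanged.

The class $\mathcal F_B$ contains a function whose value at each $x_i$ is the normalization of $\mu_i-\hat\mu_i$. On the event used in Lemma 5.3, the selected candidate therefore satisfies $\sum_i\omega_i|\mu_i-\hat\mu_i|\le2C_B\lambda$ for $B=B_0$ and all $(\omega,\lambda)\in\mathcal W_{n,B}$. By (6) and (16), the estimated proportion of the component nearest to $\theta_j$ converges to $\pi_j$. ∎

**Remark 5.6 (Three different conditions)** *Let $p=1$ and $x_i=i^{-t}$ with $t>0$. All finite Normal mixtures are identifiable by Hennig (1996, Corollary 4.5). A single regression is estimable if $t\le\frac12$. The class of finite mixtures is not estimable for any $t$. It is estimable for $x_i=1/\log(i+2)$, although these carriers also converge to a single point.*

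**Remark 5.7 (Scope)** *The positive results can be applied to an unbounded design by discarding the carriers outside a ball, but the equivalences are claimed only for bounded designs. The numbers $H$, $r$ and $C$ are large and have not been optimized. The estimators settle existence and rates, and no claim is made about their efficient computation.*
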